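# Exact Scaling Laws for Dynamic Mini-Batch SGD with Data Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

When SGD revisits a fixed training set, the batch schedule affects the expected test risk only through the fluctuation around full-batch gradient descent (GD). For sketched linear regression with $N$ samples and a power-law spectrum, Chen, Zhou and Zhou (2026) determined this fluctuation within a factor $\log N$. They assumed stepsizes $O(1/\log N)$, cumulative stepsize $O(N/\log N)$ and label noise of constant size. We determine it within a factor $1+O(N^{-c})$. Our result allows general stepsize and batch schedules, constant-size steps, every ratio of width to sample size, noiseless labels, and training far past interpolation. An exponentially small additive error appears only when the GD training loss is itself exponentially small. Before interpolation, we obtain the whole scaling law with its leading constants. After interpolation, we show that the earlier formula fails and give its replacement. The law also certifies a square-root batch allocation whose weights include the training loss.

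## 1 Introduction

Scaling laws predict test error from model size, data size and compute (Kaplan et al., 2020), and limited data makes it important to understand them under repeated passes (Muennighoff et al., 2023). Sketched linear regression is a model in which such laws can be proved, both for one pass (Lin et al., 2024) and for many (Lin et al., 2025).

Chen et al. (2026) brought time-varying batch sizes into this theory. Consider $M$ features, $N$ samples, spectral exponent $a$, source exponent $b$, and $L$ warmup–stable–decay (WSD) updates with peak stepsize $\gamma$. Their multi-pass theorem gives the excess risk as
$$
\Theta(M^{1-b})+\Theta\big((\gamma L)^{\frac{1-b}a}\big)+\Theta\Big(\frac{(\gamma L)^{1/a}}N\Big)+\widetilde\Theta\Big(\sum_t\rho_t\kappa_t\Big).\tag{1}
$$
Here $\rho_t$ is the finite-population factor of batch $t$, $\kappa_t$ is its influence on the final risk, and $\widetilde\Theta$ hides a factor $\log N$. The hypotheses include $b<a+1$, $\sigma^2\asymp1$, $\gamma\lesssim1/\log N$ and $\gamma L\lesssim\min\{M^a,N/\log N\}$.

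Only the last term of (1) depends on the batch schedule, and two questions about it remain. The first is its value: competing schedules often differ by a constant or a small power of a logarithm, which (1) cannot resolve. The second is its behavior when training lasts long enough to fit the label noise. Our contributions are the following.

- **Exact fluctuation law.** One closed recursion gives the fluctuation with relative error $O(N^{-c})$, for any $M$ and for stretched-exponentially many updates (Theorem 3.1). For constant schedules, the fluctuation is an explicit multiple of the GD training loss (Corollary 3.2).

- **Leading constants.** For cumulative stepsize up to $\min\{M^a,N^{a(1-\theta)}\}$, with any fixed $\theta>0$, the multi-pass excess risk is asymptotically a one-pass excess risk plus the GD variance (Theorem 3.3). This yields the constants in (1) (Corollary 3.4).

- **Late horizons and batch allocation.** We find the influence of each update below, at and above the interpolation threshold (Theorem 3.5), and bound the true fluctuation of the resulting allocation (Corollary 3.6).

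**Notation.** The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide constants only, never logarithms. Constants $c,C>0$ may change between occurrences. They depend only on the constants in Assumptions 1–3, and on $\theta$ where it appears. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|v\|_X^2=v^\top Xv$ and $n=\min\{M,N\}$.

## 2 Preliminaries

**Problem setup.** Inputs $x\in\ell^2$ have covariance $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, and labels are $\langle x,w^*\rangle+\varepsilon$. The sketch $S$ has $M$ rows and independent $\mathcal N(0,1/M)$ entries. The learner sees $z=Sx$, whose covariance $\Sigma=SHS^\top$ has eigenvalues $\mu_1\ge\dots\ge\mu_M$. The squared-error risk $R_M(u)$ of the predictor $z^\top u$ is minimized at $u^*=\Sigma^{-1}SHw^*$.

The training set consists of $N$ i.i.d. samples. Their sketched inputs form the rows of $Z\in\mathbb R^{N\times M}$, their labels form $y\in\mathbb R^N$, and $\widehat\Sigma=Z^\top Z/N$. The symbol $\mathbb E$ averages over $w^*$, the labels and the batches, **conditionally on $S$ and $Z$**. With coordinates in an eigenbasis of $\Sigma$, put
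$$
\bar\sigma^2=\mathbb ER_M(u^*)=\sigma^2+\mathrm{Approx},\qquad \bar\omega_j=\mu_j\,\mathbb E(u_j^*)^2 .
$$

**Optimization procedures.** All methods start at zero and use the same positive stepsizes $\gamma_1,\dots,\gamma_L$. Schedules may depend on $S$. Define
$$
A_t=\sum_{s\le t}\gamma_s,\quad A=A_L,\quad R_t=A-A_t,\quad p_{t,T}(x)=\prod_{s=t+1}^T(1-\gamma_sx),\quad p_T=p_{0,T}.
$$

**1. Population GD.** Its risk, and the influence weights of Chen et al., are
$$
\bar R_t=\bar\sigma^2+\sum_j\bar\omega_jp_t(\mu_j)^2,\qquad \kappa_t=\gamma_t^2\sum_j\mu_j^2p_{t,L}(\mu_j)^2 .
$$

**2. Normal GD.** Let $\theta_t=\theta_{t-1}-\gamma_tg_{t-1}$, where $g_t=Z^\top(Z\theta_t-y)/N$. Its training loss and gradient second moment are
$$
\ell_t=\tfrac1N\mathbb E\|Z\theta_t-y\|^2,\qquad G_t=\mathbb E\,g_tg_t^\top .
$$

**3. Multi-pass batch SGD.** Independently at each step, draw a uniform subset $I_t\subset[N]$ of size $B_t$, and set
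$$
u_t=u_{t-1}-\frac{\gamma_t}{B_t}\sum_{i\in I_t}z_i(z_i^\top u_{t-1}-y_i),\qquad \rho_t=\frac{N-B_t}{B_t(N-1)} .
$$

## 3 Main Results

**Assumption 1 (Data).** We have $x\sim\mathcal N(0,H)$ and $\lambda_i\asymp i^{-a}$ with $a>1$. The sketch, the inputs and $w^*$ are independent. Given these, the label noises are independent with mean zero and variance $\sigma^2\lesssim1$.

**Assumption 2 (Source condition).** We have $\mathbb Ew_i^*w_j^*=0$ for $i\ne j$, and $\beta_i:=\lambda_i\mathbb E(w_i^*)^2\asymp i^{-b}$ with $b>1$. At least one of $b<a+1$ and $\sigma^2\asymp1$ holds.

**Assumption 3 (Stability).** Let $\gamma=\max_t\gamma_t$ and $\eta=\max_t\gamma_t\rho_t$. For some fixed $c_0<1$,
$$
\gamma\mu_1\le c_0,\qquad \chi:=\sum_j\frac{\eta\mu_j}{2-(\gamma+\eta)\mu_j}\le c_0 .
$$

**Interpretation.** Chen et al. require both alternatives in Assumption 2. Assumption 3 holds for every batch schedule if $\gamma\operatorname{tr}\Sigma\le1/2$. The constant $c_0$ may be arbitrarily close to one, and $\chi=1$ is the mean-square stability threshold of constant-schedule SGD on fresh Gaussian samples.

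All statements concern a fixed *regular sketch*, an event of probability at least $1-Ce^{-cM}$ defined in Appendix A.1. *With high probability* means with probability at least $1-CL\exp(-N^c)$ over $Z$.

Given the data, $u_t$ has mean $\theta_t$. This gives the usual decomposition (Zou et al., 2022):
$$
\mathbb ER_M(u_L)=\mathbb ER_M(\theta_L)+\mathrm{Fluc},\qquad \mathrm{Fluc}=\mathbb E\|u_L-\theta_L\|_\Sigma^2 .
$$
Our prediction for the fluctuation is $\mathcal F=\langle\Sigma,X_L\rangle$, where $X_0=0$ and
$$
\begin{aligned}
X_t&=\mathcal T_tX_{t-1}+\rho_t\gamma_t^2\big(\ell_{t-1}\widehat\Sigma+G_{t-1}\big),\\
\mathcal T_tX&=(I-\gamma_t\widehat\Sigma)X(I-\gamma_t\widehat\Sigma)+\rho_t\gamma_t^2\big(\langle\widehat\Sigma,X\rangle\widehat\Sigma+\widehat\Sigma X\widehat\Sigma\big).
\end{aligned}\tag{2}
$$
The part of $\mathcal F$ that is linear in $(\rho_t)$ has coefficients
$$
\widehat\kappa_t=\gamma_t^2\big\langle p_{t,L}(\widehat\Sigma)\,\Sigma\,p_{t,L}(\widehat\Sigma),\ \ell_{t-1}\widehat\Sigma+G_{t-1}\big\rangle .
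$$

**Theorem 3.1 (Exact multi-pass fluctuation law).** Let Assumptions 1–3 hold. The batch sizes may also depend on $\widehat\Sigma$. With high probability,
$$
|\mathrm{Fluc}-\mathcal F|\le CN^{-c}\mathcal F+\varrho,\qquad
\sum_t\rho_t\widehat\kappa_t\le\mathcal F\le(1+C\eta)\sum_t\rho_t\widehat\kappa_t+\varrho,
$$
where $\varrho=C\exp(-N^c)$. One may take $\varrho=0$ whenever $\ell_L\ge\exp(-N^c)$, and in particular if $M<N$ or $A\le N^{a+c/2}$.

**Interpretation.** Recursion (2) would be exact if each batch were drawn afresh from a Gaussian law with the second moments of the training set. The theorem says that reusing the actual samples produces the same fluctuation to leading order. It imposes no relation between $M$, $N$ and $A$, and $L$ enters only the failure probability.

**Corollary 3.2 (Constant schedules).** If in addition $\gamma_t$ and $B_t$ are constant and $A\ge1$, then with high probability
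$$
\mathrm{Fluc}=\big(1+O(\min\{A,N\}^{-c})\big)\frac{\chi}{1-\chi}\,\ell_L+O(\varrho).
$$

Before interpolation, the law can be written in population terms. Let $d_{0,j}=0$ and
$$
d_{t,j}=(1-\gamma_t\mu_j)^2d_{t-1,j}+\rho_t\gamma_t^2\mu_j^2\Big(\bar R_{t-1}+\sum_id_{t-1,i}+d_{t-1,j}+\bar\omega_jp_{t-1}(\mu_j)^2\Big),\tag{3}
$$
and put $\mathcal V=\sum_jd_{L,j}$. When the numbers $1/\rho_t$ are integers, the Gaussian fourth-moment formula shows that $\bar R_L+\mathcal V$ is the risk of one-pass SGD with those batch sizes.

**Theorem 3.3 (Exact dynamic-batch scaling law).** Let Assumptions 1–3 hold, fix $\theta\in(0,1)$, and suppose $1\le A\le\min\{M^a,N^{a(1-\theta)}\}$. With high probability,
$$
\mathbb ER_M(\theta_L)-\sigma^2=(1+O(N^{-c}))\Big[\underbrace{\bar R_L-\sigma^2}_{\text{Approx + Bias}}+\underbrace{\frac{\bar\sigma^2}N\sum_j\big(1-p_L(\mu_j)\big)^2}_{\text{GD Var}}\Big],
$$
$$
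\mathrm{Fluc}=(1+O(A^{-c}))\,\mathcal V=\big(1+O(\eta+A^{-c})\big)\sum_t\rho_t\kappa_t\bar R_{t-1}.
$$

**Interpretation.** The choice $\theta=1-1/a$ already covers the horizons allowed in (1). Throughout the larger range, data reuse replaces $1/B_t$ by $\rho_t$ and adds the GD variance. It has no other leading-order effect.

The WSD schedule of Chen et al. rises linearly to $\gamma$, stays there until step $L_{\rm s}$, and then equals $\gamma e^{-(t-L_{\rm s})/\tau}$, where $\tau=(L-L_{\rm s})/\log L$. The stable and decay phases each last $\Theta(L)$ steps. As in their paper, let $\rho_{\rm eff}=\sum_t\rho_t\kappa_t/\sum_t\kappa_t$.

**Corollary 3.4 (Constants under WSD).** In Theorem 3.3, use this schedule. Let $\lambda_i\sim i^{-a}$ and $\beta_i\sim i^{-b}$, with $b<a+1$ and fixed $\sigma^2>0$. Suppose $\gamma\tau\to\infty$, $\eta\to0$, $A/M^a\to0$ and $\log L=N^{o(1)}$. Then, in probability,
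$$
\mathbb ER_M(u_L)-\sigma^2\sim\frac{\Gamma(\frac{b-1}a)}{a}(2A)^{\frac{1-b}a}
+\sigma^2\,\Gamma\big(1-\tfrac1a\big)\Big[(2-2^{1/a})\frac{A^{1/a}}N+\rho_{\rm eff}\frac{(2\gamma\tau)^{1/a}}{4\tau}\Big].
$$

We next evaluate the influence weights at later times.

**Theorem 3.5 (Influence at late horizons).** Let Assumptions 1–3 hold and fix $\theta\in(0,1)$. With high probability, for all $t$,
$$
\widehat\kappa_t\asymp\gamma_t^2\,\frac{\min\{n,(1+R_t)^{1/a}\}}{(1+R_t)^2}\Big[\sigma^2+n^{1-b}+(1+A_t)^{\frac{1-b}a}\Big]\,\zeta_t,
$$
where
$$
\zeta_t=\begin{cases}
\exp(-\Theta(R_t/M^a)),& M\le N/2,\\
\sqrt{(N^a+R_t)/(N^a+A_t)},& M=N\text{ and }A\le N^{a+2-\theta},\\
\exp(-\Theta(A/N^a)),& M\ge2N.
\end{cases}
$$

**Interpretation.** Take a constant schedule with $\sigma^2\asymp1$ and $A\ge1$. In the three cases, the fluctuation has order $\eta$, $\eta(1+A/N^a)^{-1/2}$ and $\eta e^{-\Theta(A/N^a)}$, up to $\varrho$. The quantity $\sum_t\rho_t\kappa_t$ has order $\eta$ in all three. Hence the fluctuation term of (1) does not extend to $A\gg N^a$ in general.

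**Remark (Sampling with replacement).** The proofs use only that the batch mean is unbiased and has $\rho_t\le1$ times the covariance of a single sample. All results therefore hold with replacement, with $\rho_t=1/B_t$.

### 3.1 Discussion and Related Works

**Risk bounds.** Pillaud-Vivien et al. (2018) and Zou et al. (2022) bound multi-pass SGD by comparison with GD, the latter in the interpolation regime. In the sketched model, the upper and lower fluctuation bounds of Lin et al. (2025) and Chen et al. (2026) match within $\log N$, for cumulative stepsize at most of order $N$. Both papers need stepsizes $O(1/\log N)$, and Lin et al. ask whether this can be relaxed. Theorem 3.1 relaxes it and identifies the leading constant.

**Exact dynamics.** The form of recursion (2) is not ours. It is exact for fresh Gaussian samples (Bordelon and Pehlevan, 2022). Velikanov et al. (2023) study closures of this type and their stability thresholds. Atanasov et al. (2025, Eq. 3.1) adopt it for data reuse without a complete proof. Our contribution is to prove it for data reuse, with a relative error on the fluctuation itself.

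Paquette et al. (2021, 2022) and Fan and Wang (2026) prove high-dimensional limits for multi-pass SGD on bounded intervals of rescaled time. Their errors are additive, so they do not resolve a polynomially small fluctuation. Our use of left-orthogonal invariance follows Paquette et al. (2021). Yang et al. (2026) derive a mean-field theory for fixed-order epochs and prove its accuracy at a fixed horizon.

**The GD reference.** Exact risks of full-batch spectral methods are studied by Li et al. (2024) and Cheng (2026). The GD half of Theorem 3.3 is a result of that kind, included so that the law is complete.

### 3.2 Loss-weighted batch allocation

**Corollary 3.6.** Fix the stepsizes and a budget $\sum_tB_t$. Let $B^\star$ minimize $\sum_t\rho_t\widehat\kappa_t$ among integer schedules with this budget, and let $B$ be any competitor determined by $(S,\widehat\Sigma)$. If Assumptions 1–3 hold for both, then with high probability
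$$
\mathrm{Fluc}(B^\star)\le\big(1+C\eta(B^\star)+CN^{-c}\big)\mathrm{Fluc}(B)+C\varrho .
$$
Without the integer and range constraints, the minimizer is $B_t^\star\propto\sqrt{\widehat\kappa_t}$.

**Interpretation.** The square-root principle comes from Chen et al., who use $\sqrt{\kappa_t}$; Wang et al. (2026) treat one pass. In the range of (1), $\kappa_t\asymp\gamma_t^2(1+R_t)^{1/a-2}$. Their rule thus lowers $\sum_t\kappa_t/B_t$ by a factor of order $(\log L)^{1-1/a}$ relative to constant batches. For polynomial $L$, this gain is smaller than the gap in (1). Corollary 3.6 controls the actual fluctuation. In the range of Theorem 3.3, the rule becomes $B_t\propto\sqrt{\kappa_t\bar R_{t-1}}$.

### 3.3 Proof sketch

Given $\widehat\Sigma$, the training inputs are a uniformly random rotation of a fixed matrix. Empirical fourth moments are therefore nearly Gaussian in directions chosen independently of the rotation. The SGD residual is not such a direction, and when $M\ge N$ it ranges over all of $\mathbb R^N$, where uniform concentration fails.

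We split the residual into three parts. The GD part has a second moment that does not depend on the rotation. The fluctuation in the top $N^{1/6}$ eigendirections lies in a space small enough for uniform concentration. The remaining fluctuation is a polynomially small fraction of the *current* training loss, even while that loss decays exponentially. The error in (2) is then a small relative change in its nonnegative source term, so it does not accumulate over time.

## 4 Conclusion

The batch-dependent part of the multi-pass scaling law can be computed to leading order. Each update injects noise in proportion to the current training loss, and the empirical covariance determines how much of it survives. Extending the law to non-Gaussian inputs, momentum and random reshuffling would require further arguments.

## References

- Atanasov, Bordelon, Zavatone-Veth, Paquette, Pehlevan (2025). Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074.
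- Bordelon, Pehlevan (2022). Learning curves for SGD on structured features. ICLR.
- Chen, Zhou, Zhou (2026). Scaling laws for dynamic mini-batch SGD in sketched linear regression. arXiv:2605.24316.
- Cheng (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Fan, Wang (2026). High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
- Janson (1997). *Gaussian Hilbert Spaces*. Cambridge.
- Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Koltchinskii, Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- Li, Gan, Shi, Lin (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
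- Lin, Wu, Kakade, Bartlett, Lee (2024). Scaling laws in linear regression: compute, parameters, and data. arXiv:2406.08466.
- Lin, Wu, Bartlett (2025). Improved scaling laws in linear regression via data reuse. arXiv:2506.08415.
- Muennighoff et al. (2023). Scaling data-constrained language models. NeurIPS.
- Paquette, Lee, Pedregosa, Paquette (2021). SGD in the large. COLT.
- Paquette, Paquette, Adlam, Pennington (2022). Homogenization of SGD in high-dimensions. arXiv:2205.07069.
- Pillaud-Vivien, Rudi, Bach (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS.
- Szarek (1991). Condition numbers of random matrices. *J. Complexity* 7.
- Velikanov, Kuznedelev, Yarotsky (2023). A view of mini-batch SGD via generating functions. ICLR.
- Wang et al. (2026). Fast catch-up, late switching. arXiv:2602.14208.
- Yang, Miao, Bordelon (2026). A scaling theory of multi-epoch pretraining. arXiv:2611.03590.
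- Zou, Wu, Braverman, Gu, Kakade (2022). Risk bounds of multi-pass SGD for least squares in the interpolation regime. arXiv:2203.03159.

---

# Supplementary Material

## A Appendix Preliminaries

We may assume that $N$ exceeds any given constant, since otherwise the probability bounds are vacuous. Put $\alpha=(b-1)/a$ if $b<a+1$, and $\alpha=1/2$ otherwise. In both cases $0<\alpha<1$ and $\beta_i\lesssim i^{-1-a\alpha}$. Set
$$
D=\operatorname{diag}(\beta_i),\quad m=\lfloor N^{1/6}\rfloor,\quad \epsilon=N^{-\min\{1,a-1\}/30},\quad \phi=e^{-1/\epsilon},\quad \ell_t^+=\ell_t+\phi .
$$

### A.1 Regular sketches

The operator $\widehat H=H^{1/2}S^\top SH^{1/2}$ is the sample covariance of $M$ draws from $\mathcal N(0,H)$, and its nonzero eigenvalues are the $\mu_j$. Call $S$ *regular* if $\mu_j\asymp j^{-a}$ for $j\le M$, and $\widehat H+sI\succeq\frac12(H+sI)$ for $s\ge CM^{-a}$. By Lemmas G.1 and G.2, this has probability at least $1-Ce^{-cM}$. For such a sketch, Assumption 3 gives $\eta\le\gamma\lesssim1$.

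For bounded $\psi$ with $\psi(0)=1$, the singular value decomposition of $SH^{1/2}$ gives
$$
\mathrm{Approx}+\sum_j\bar\omega_j\psi(\mu_j)=\operatorname{tr}\big(D\psi(\widehat H)\big).\tag{4}
$$
Since $\sum_i\beta_is/(s+\lambda_i)\lesssim s^\alpha$, regularity implies
$$
\mathrm{Approx}+\sum_j\bar\omega_j\frac s{s+\mu_j}\lesssim(s+M^{-a})^\alpha\qquad(s>0).\tag{5}
$$
A projection $\Pi$ of corank $k$ satisfies $\operatorname{tr}(D\Pi)\gtrsim(k+1)^{1-b}$. Applying this in (4) to the spectral projections of $\widehat H$ on $\{0\}$ and on $[0,(1+A)^{-1}]$ gives
$$
\mathrm{Approx}\gtrsim M^{1-b},\qquad \bar R_L-\sigma^2\gtrsim(1+A)^{(1-b)/a}.\tag{6}
$$
In particular, $\bar\sigma^2\asymp\sigma^2+M^{-a\alpha}$ under either alternative of Assumption 2.

### A.2 Rotated coordinates

Write $y=Zu^*+\tilde\varepsilon$. Given $S$ and $w^*$, the Gaussian variable $\langle x_i,w^*\rangle-z_i^\top u^*$ is uncorrelated with $z_i$, hence independent of it. Therefore $\mathbb E[\tilde\varepsilon\mid w^*]=0$ and $\mathbb E\tilde\varepsilon\tilde\varepsilon^\top=\bar\sigma^2I$.

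Let $(\hat\mu_k,v_k)_{k\le n}$ be the nonzero eigenpairs of $\widehat\Sigma$ in decreasing order, and put $\hat\mu_k=0$ for $k>n$. Let $\bar Z\in\mathbb R^{N\times M}$ have rows $\sqrt{\hat\mu_k}\,v_k^\top$, followed by zero rows. The law of $Z$ is invariant under left rotations, so we may realize it as
$$
Z=\sqrt N\,O\bar Z,\qquad O\text{ Haar orthogonal and independent of }\widehat\Sigma .
$$
The rotated GD residual $x_t=O^\top(Z\theta_t-y)/\sqrt N$ has coordinates $x_{t,k}=p_t(\hat\mu_k)x_{0,k}$, and
$$
\mathbb Ex_0x_0^\top=\bar Z\,\mathbb E[u^*u^{*\top}]\,\bar Z^\top+\tfrac{\bar\sigma^2}NI .
$$
Also $g_t=\bar Z^\top x_t$. Thus $\mathbb Ex_tx_t^\top$, $\ell_t$, $G_t$ and $\widehat\kappa_t$ depend only on $(S,\widehat\Sigma)$. With $\omega_k=\mathbb Ex_{0,k}^2\ge\bar\sigma^2/N$,
$$
\ell_t=\sum_{k\le N}\omega_kp_t(\hat\mu_k)^2,\qquad v_k^\top G_tv_k=\hat\mu_k\omega_kp_t(\hat\mu_k)^2,\qquad G_t\preceq\ell_t\widehat\Sigma .\tag{7}
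$$

### A.3 Typical inputs

**Lemma A.1.** With probability at least $1-C\exp(-N^c)$, the following hold.

1. $\|\widehat\Sigma-\Sigma\|\le N^{-1/3}$ and $\pm(\widehat\Sigma-\Sigma)\preceq\frac12\Sigma+CN^{-a}I$. In particular, $\hat\mu_k\lesssim k^{-a}$.
2. $\sum_k\omega_k\min\{1,s/\hat\mu_k\}\lesssim\bar\sigma^2+s^\alpha$ for all $s\ge N^{-a}$.
3. For all $t$ and all $k\le N/2$,
$$
\ell_t\gtrsim(\bar\sigma^2+k^{-a\alpha})\,p_t(\hat\mu_k)^2,\qquad
\ell_t\gtrsim\frac{\bar\sigma^2+N^{-a\alpha}}N\sum_{j\le N}p_t(\hat\mu_j)^2 .
$$

*Proof.* Item 1 is Lemma G.1, applied with $(s,k)=(1,N^{1/4})$ and $(s,k)=(CN^{-a},cN)$. It gives $\gamma\hat\mu_1\le(1+c_0)/2$. Hence on $[0,\max\{\mu_1,\hat\mu_1\}]$ the function $p_{t,T}$ is nonincreasing and lies between $e^{-C(A_T-A_t)x}$ and $e^{-(A_T-A_t)x}$.

For item 2, we have
$$
\sum_k\omega_k\frac s{s+\hat\mu_k}\le\bar\sigma^2+\mathbb E\min_u\big(\|u-u^*\|_{\widehat\Sigma}^2+s\|u\|^2\big).
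$$
Insert $u=(\Sigma+sI)^{-1}\Sigma u^*$. By Lemma G.3, the last term is at most $2\sum_j\bar\omega_js/(s+\mu_j)$, simultaneously on a dyadic grid in $[N^{-a},1]$. Now use (5), monotonicity in $s$, and $\hat\mu_1\lesssim1$ for $s>1$.

In item 3, the terms with $\bar\sigma^2$ follow from $\omega_k\ge\bar\sigma^2/N$. This settles the case $\sigma^2\asymp1$. Otherwise $a\alpha=b-1$, and we condition further on the unsketched inputs. The second moment of $y$ is then $\sigma^2I+WDW^\top$, where $W$ is the standard Gaussian matrix of whitened inputs.

By Lemma G.2, outside an event of probability $Ce^{-cN}$, the $j$-th eigenvalue of $WDW^\top/N$ is $\gtrsim j^{-b}$ for every $j\le N$. By Markov's inequality, this has conditional probability at least $1/2$ given $Z$, except on a set of $Z$ of probability $2Ce^{-cN}$.

The trace of a product of two PSD matrices is at least the sum of products of their oppositely ordered eigenvalues. Apply this to $p_t(ZZ^\top/N)^2$ and $WDW^\top/N$. It gives $\ell_t\gtrsim\sum_{j\le N}j^{-b}p_t(\hat\mu_j)^2$, which implies both bounds. ∎

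From now on we work on this event.

### A.4 The true covariance recursion

Let $\Delta_t=u_t-\theta_t$, which lies in the range of $\widehat\Sigma$, and let $X_t^{\rm mp}=\mathbb E\Delta_t\Delta_t^\top$. Put $r_t=Zu_t-y$ and $\nabla_t=Z^\top r_t/N$. Given the past, the batch gradient at step $t+1$ has mean $\nabla_t$ and covariance
$$
\rho_{t+1}\Big(\frac1N\sum_ir_{t,i}^2z_iz_i^\top-\nabla_t\nabla_t^\top\Big).
$$
Since $\Delta_t$ is centered given the data,
$$
\tfrac1N\mathbb E\|r_t\|^2=\ell_t+\langle\widehat\Sigma,X_t^{\rm mp}\rangle,\qquad \mathbb E\nabla_t\nabla_t^\top=G_t+\widehat\Sigma X_t^{\rm mp}\widehat\Sigma .
$$
Consequently
$$
X_t^{\rm mp}=\mathcal T_tX_{t-1}^{\rm mp}+\rho_t\gamma_t^2\big(\ell_{t-1}\widehat\Sigma+G_{t-1}+E_{t-1}\big),\tag{8}
$$
where
$$
E_t=\mathbb E\Big[\frac1N\sum_ir_{t,i}^2z_iz_i^\top-\frac{\|r_t\|^2}N\widehat\Sigma-2\nabla_t\nabla_t^\top\Big].
$$
We write $d^{\rm mp}_{t,k}=\hat\mu_kv_k^\top X_t^{\rm mp}v_k$ and $\hat d_{t,k}=\hat\mu_kv_k^\top X_tv_k$, both zero for $k>n$.

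## B Assembling the Proof of the Fluctuation Theorem

The ingredients are Lemma C.2, which bounds $E_t$, and Lemma D.2, which bounds the diagonal entries.

**Proof of Theorem 3.1.** Each $\mathcal T_t$ is self-adjoint and preserves the PSD cone. Define $Y_L=\Sigma$ and $Y_{t-1}=\mathcal T_tY_t$. These PSD matrices depend only on $(S,\widehat\Sigma)$. Unrolling (2) and (8) gives
$$
\mathcal F=\sum_t\rho_t\gamma_t^2\langle Y_t,\ell_{t-1}\widehat\Sigma+G_{t-1}\rangle,\qquad
\mathrm{Fluc}-\mathcal F=\sum_t\rho_t\gamma_t^2\langle Y_t,E_{t-1}\rangle .\tag{9}
$$

Apply Lemma C.2. Its bounds for $Y=v_kv_k^\top$, together with (7) and (8), show that $d^{\rm mp}$ satisfies the hypothesis of Lemma D.2 with $f=\ell^+$. Hence
$$
\sum_kd^{\rm mp}_{t,k}\lesssim\ell_t^+,\qquad\sum_{k>m}d^{\rm mp}_{t,k}\lesssim\epsilon^5\ell_t^+ .
$$
Its bound for $Y=Y_t$ now gives $|\langle Y_t,E_{t-1}\rangle|\lesssim\epsilon\,\ell_{t-1}^+\langle Y_t,\widehat\Sigma\rangle$. By (9),
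$$
|\mathrm{Fluc}-\mathcal F|\lesssim\epsilon\mathcal F+\phi\,\mathcal U,\qquad \mathcal U:=\sum_t\rho_t\gamma_t^2\langle Y_t,\widehat\Sigma\rangle .
$$
Here $\mathcal U=\langle\Sigma,X'_L\rangle$, where $X'$ solves (2) with $\ell\equiv1$ and $G\equiv0$. Lemma D.2 with $f\equiv1$ gives $\mathcal U\lesssim\operatorname{tr}X_L'\lesssim N/\epsilon$. So $\phi\,\mathcal U\le C\exp(-N^c)$, which proves the first claim.

For the second claim, unroll only the first term of $\mathcal T_t$:
$$
\mathcal F-\sum_t\rho_t\widehat\kappa_t=\sum_t\rho_t\gamma_t^2\big\langle p_{t,L}(\widehat\Sigma)\Sigma p_{t,L}(\widehat\Sigma),\ \langle\widehat\Sigma,X_{t-1}\rangle\widehat\Sigma+\widehat\Sigma X_{t-1}\widehat\Sigma\big\rangle .
$$
The second argument is PSD and at most $2\langle\widehat\Sigma,X_{t-1}\rangle\widehat\Sigma$. Lemma D.2 applied to $\hat d$ gives $\langle\widehat\Sigma,X_{t-1}\rangle\lesssim\eta\ell_{t-1}^+$. The difference therefore lies between $0$ and $C\eta\sum_t\rho_t\widehat\kappa_t+C\phi\,\mathcal U$.

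If $\ell_L\ge\phi$, then $\ell^+\le2\ell$ and no additive term arises. If $M<N$, then $\ell_L\ge\bar\sigma^2/N\gtrsim N^{-1-a\alpha}$. The case $A\le N^{a+c/2}$ follows from (13) below. ∎

**Proof of Corollary 3.6.** The schedule $B^\star$ depends only on $(S,\widehat\Sigma)$. Apply the upper bounds of Theorem 3.1 to $B^\star$ and the lower bounds to $B$. Since $\rho_t$ is an increasing affine function of $1/B_t$, the relaxed problem minimizes $\sum_t\widehat\kappa_t/B_t$. Cauchy–Schwarz gives the square-root rule. ∎

## C Gradient Noise under Data Reuse

For $h,x\in\mathbb R^N$, define
$$
\mathcal D(h,x)=N\sum_i(Oh)_i^2(Ox)_i^2-\|h\|^2\|x\|^2-2(h^\top x)^2 .
$$
This is a quadratic form in each argument.

**Lemma C.1.** For fixed unit vectors $h$ and $x$, with probability at least $1-C\exp(-N^c)$,
$$
|\mathcal D(h,x)|\lesssim N^{-1/3},\qquad N\max_i(Oh)_i^2\le1/\epsilon .
$$

*Proof.* Write $x=h\cos\varphi+h'\sin\varphi$, with $h'$ a unit vector orthogonal to $h$. The pair $(Oh,Oh')$ is distributed as the Gram–Schmidt orthonormalization of independent standard Gaussian vectors $g,g'$.

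By Lemma G.3, with the stated probability, $\max_ig_i^2\le1/(2\epsilon)$ and every average $\frac1N\sum_ig_i^p(g_i')^q$ with $p+q\le4$ is within $N^{-1/3}$ of its mean. Then $\sqrt NOh$ and $\sqrt NOh'$ are linear combinations of $g,g'$ with coefficients within $O(N^{-1/3})$ of $(1,0)$ and $(0,1)$. Hence
$$
N\sum_i(Oh)_i^2(Ox)_i^2=3\cos^2\varphi+\sin^2\varphi+O(N^{-1/3}).\qquad∎
$$

**Lemma C.2.** Let $Y_1,\dots,Y_L$ be PSD matrices determined by $(S,\widehat\Sigma)$. With high probability, for all $t<L$ and all $Y\in\{Y_{t+1},v_1v_1^\top,\dots,v_nv_n^\top\}$,
$$
|\langle Y,E_t\rangle|\le\langle Y,\widehat\Sigma\rangle\Big(3\epsilon\ell_t+3\epsilon\sum_{k\le m}d^{\rm mp}_{t,k}+4\epsilon^{-3}\sum_{k>m}d^{\rm mp}_{t,k}\Big).
$$

*Proof.* Condition on $\widehat\Sigma$. Diagonalize $\bar ZY\bar Z^\top=\sum_{l\le N}y_lh_lh_l^\top$, so that $y_l\ge0$ and $\sum_ly_l=\langle Y,\widehat\Sigma\rangle$. We have $r_t=\sqrt NO(x_t+\bar Z\Delta_t)$, and cross terms vanish under $\mathbb E$. Therefore
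$$
\langle Y,E_t\rangle=\sum_ly_l\big[\mathbb E\mathcal D(h_l,x_t)+\mathbb E\mathcal D(h_l,\bar Z\Delta_t)\big].
$$
Apply Lemma C.1 to each $h_l$, paired with each eigenvector of $\mathbb Ex_tx_t^\top$, with the coordinate vectors $e_i$ for $i\le m$, and with $(e_i+e_j)/\sqrt2$ for $i<j\le m$. None of these vectors depends on $O$, and there are $O(LN^3)$ pairs in total.

The eigenvector pairs give $|\mathbb E\mathcal D(h_l,x_t)|\le\epsilon\ell_t$. By polarization, the form $\mathcal D(h_l,\cdot)$ has norm at most $CmN^{-1/3}\le\epsilon$ on the first $m$ coordinates. By the second bound of Lemma C.1, it has norm at most $2/\epsilon$ on $\mathbb R^N$. Splitting any $x$ as $x'+x''$ after coordinate $m$ gives
$$
|\mathcal D(h_l,x)|\le\epsilon\|x'\|^2+\tfrac4\epsilon\|x'\|\|x''\|+\tfrac2\epsilon\|x''\|^2\le3\epsilon\|x'\|^2+4\epsilon^{-3}\|x''\|^2 .
$$
This holds for all $x$, so it applies to $x=\bar Z\Delta_t$ despite its dependence on $O$. For this vector, $\mathbb Ex_k^2=d^{\rm mp}_{t,k}$. ∎

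## D Training Loss and Stability

Fix $\nu\asymp N^{-a}$ with $\nu\ge\max\{N^{-a},\hat\mu_{\lfloor N/2\rfloor}\}$. For a sequence $f$, put
$$
J_{T,k}[f]=\hat\mu_k\sum_{t\le T}\gamma_t\,p_{t,T}(\hat\mu_k)^2f_{t-1}.
$$
Telescoping shows that $J_{T,k}[1]\le1$.

### D.1 Regularity of the training loss

**Lemma D.1.** For $f\in\{\ell,\ell^+,1\}$ and $t\le T$,
$$
f_t\lesssim\Big(\frac{1+A_T}{1+A_t}\Big)^\alpha e^{16\nu(A_T-A_t)}f_T,\tag{10}
$$
$$
0\le f_{t-1}-f_t\lesssim\gamma_t\Big(\nu+\frac1{1+A_{t-1}}\Big)f_{t-1}.\tag{11}
$$
For $f\in\{\ell^+,1\}$ and every index set $\mathcal K$,
$$
\sum_kJ_{T,k}[f]\lesssim\frac N\epsilon f_T,\qquad
\sum_{k\in\mathcal K}\hat\mu_kJ_{T,k}[f]\lesssim\Big(\sum_{k\in\mathcal K}\hat\mu_k+\epsilon^5\Big)f_T.\tag{12}
$$

*Proof.* Constant sequences satisfy every claim, so it suffices to treat the part $\ell$.

*Step 1: (10) and (11).* Let $s_t=\max\{N^{-a},(1+A_t)^{-1}\}$. Lemma A.1(3), with $k=\min\{\lfloor N/2\rfloor,\lceil(1+A_t)^{1/a}\rceil\}$, gives
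$$
\ell_t\gtrsim(\bar\sigma^2+s_t^\alpha)\,e^{-4\nu A_t}.\tag{13}
$$
Split the sum for $\ell_t$ in (7) at $\hat\mu_k=4\nu$. Each term with $\hat\mu_k\le4\nu$ satisfies (10) and (11) on its own. For $x=\hat\mu_k>4\nu$, we have $p_t(x)^2\le e^{-4\nu A_t}e^{-A_tx}$, and hence
$$
\big(1+(1+A_t)x\big)\,p_t(x)^2\lesssim e^{-4\nu A_t}\min\{1,s_t/x\}.
$$
Sum this against $\omega_k$ using Lemma A.1(2). Comparing with (13) at time $T$ gives (10), because $s_t/s_T\le(1+A_T)/(1+A_t)$. Comparing with (13) at time $t$ gives (11), because $\ell_t-\ell_{t+1}\le2\gamma_{t+1}\sum_k\omega_k\hat\mu_kp_t(\hat\mu_k)^2$.

*Step 2: modes with $x=\hat\mu_k\ge16\nu$.* By (10),
$$
J_{T,k}[\ell]\lesssim\ell_T\sum_{t\le T}\gamma_t\,xe^{-x(A_T-A_t)}\Big(\frac{1+A_T}{1+A_{t-1}}\Big)^\alpha\lesssim\ell_T .
$$
Indeed, the terms with $A_t\ge A_T/2$ sum to $O(1)$. Since $\alpha<1$, the others sum to $O\big(x(1+A_T)e^{-xA_T/2}\big)=O(1)$.

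*Step 3: modes with $x=\hat\mu_k<16\nu$.* For $x'=\hat\mu_j$, put $I=\sum_{t\le T}\gamma_tp_{t-1}(x')^2p_{t,T}(x)^2$. Telescoping the difference of two products gives
$$
|x-x'|\,I\asymp|p_T(x')^2-p_T(x)^2| .
$$
There are three cases.

- If $x'\le x/2$, then $xI\lesssim p_T(x')^2$.
- If $x'\ge2x$, then $xI\lesssim(x/x')\,p_T(x)^2$.
- Otherwise, bounding each summand gives $xI\lesssim xA_T\,p_T(\min\{x,x'\})^2$. Either $xA_T\le2/\epsilon$, or this is $\lesssim xA_Te^{-xA_T}\lesssim\phi$.

In every case,
$$
xI\lesssim\epsilon^{-1}\big[p_T(x')^2+\min\{1,\nu/x'\}\big(p_T(x)^2+\phi\big)\big].
$$
Summing against $\omega_j$ and using Lemma A.1(2),
$$
J_{T,k}[\ell]\lesssim\epsilon^{-1}\big[\ell_T^++(\bar\sigma^2+N^{-a\alpha})\,p_T(\hat\mu_k)^2\big].
$$
By the second bound of Lemma A.1(3), the sum over these $k$ is $O(N\ell_T^+/\epsilon)$. Together with Step 2 and $\nu N/\epsilon\lesssim\epsilon^5$, this proves (12). ∎

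### D.2 Stability relative to the training loss

Let $\pi_k=1$ for $k\le m$ and $\pi_k=5\epsilon^{-3}$ for $k>m$. Put $\eta'=(1+3\epsilon)\eta$.

**Lemma D.2.** Let $f\in\{\ell^+,1\}$. Suppose that nonnegative numbers $(\delta_{t,k})_{k\le n}$ satisfy $\delta_{0,k}=0$ and
$$
\delta_{t,k}\le(1-\gamma_t\hat\mu_k)^2\delta_{t-1,k}+\eta'\gamma_t\hat\mu_k^2\big(2f_{t-1}+\Phi_{t-1}+\delta_{t-1,k}\big),\qquad \Phi_t=\sum_k\pi_k\delta_{t,k}.
$$
Then, for all $T$ and all index sets $\mathcal K$,
$$
\sum_{k\in\mathcal K}\delta_{T,k}\lesssim\eta\Big(\sum_{k\in\mathcal K}\hat\mu_k+\epsilon^5\Big)f_T,\qquad
\sum_k\frac{\delta_{T,k}}{\hat\mu_k}\lesssim\frac{\eta N}\epsilon f_T .
$$
In particular, $\sum_{k>m}\delta_{T,k}\lesssim\epsilon^5f_T$, since $m^{1-a}\lesssim\epsilon^5$.

*Proof.* It suffices to show $\Phi_t\lesssim f_t$. Unrolling then gives $\delta_{T,k}\lesssim\eta\hat\mu_kJ_{T,k}[f]$, and (12) applies.

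Fix a small constant $s>0$. Let $t_*$ be the first time with $A_t\ge C/s^2$, or $L$ if there is none. Put $\bar f_t=f_{\max\{t,t_*\}}$. By (10) and (11), there is a constant $K_0=K_0(s)$ such that
$$
\bar f_t\le f_t\le\tfrac12K_0\bar f_t,\qquad \bar f_t\ge(1-\gamma_ts^2)\bar f_{t-1}.
$$
Moreover, $\bar f$ satisfies (12) with constants independent of $s$. For $T\ge t_*$, use $\bar f\le f$ and $\bar f_T=f_T$. For $T<t_*$, use $J_{T,k}[1]\le1$.

Suppose that $\Phi_t\le K\bar f_t$ for all $t<T$. For modes with $\hat\mu_k\ge s$, set
$$
\chi_k=\frac{\eta'\hat\mu_k}{2-(\gamma+\eta')\hat\mu_k-s}.
$$
Then
$$
\big[(1-\gamma_t\hat\mu_k)^2+\eta'\gamma_t\hat\mu_k^2\big]\chi_k+\eta'\gamma_t\hat\mu_k^2\le(1-\gamma_t\hat\mu_ks)\chi_k\le(1-\gamma_ts^2)\chi_k .
$$
Induction on $t\le T$ therefore gives $\delta_{T,k}\le\chi_k(K+K_0)\bar f_T$. For fixed $s$ there are boundedly many such modes, so they all have $\pi_k=1$. Assumption 3 and Lemma A.1(1) give $\sum_k\chi_k\le c_0+Cs+o(1)$ as $N\to\infty$.

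For modes with $\hat\mu_k<s$, unrolling gives $\delta_{T,k}\le2\eta'(K+K_0)\hat\mu_kJ_{T,k}[\bar f]$. By (12), their total contribution to $\Phi_T$ is at most $C(K+K_0)(s^{1-1/a}+\epsilon^2)\bar f_T$.

Choose $s$ small and then $N$ large. With $q=(1+c_0)/2$, we obtain $\Phi_T\le q(K+K_0)\bar f_T$. The choice $K=qK_0/(1-q)$ closes the induction on $T$. ∎

## E The Law in Population Terms

### E.1 Proof of Theorem 3.3

Write $U\simeq V$ for $|U-V|\lesssim N^{-c}V$. In the present range, (13) gives $\ell_t^+\asymp\ell_t\gtrsim\bar\sigma^2+(1+A_t)^{-\alpha}$. Theorem 3.1 thus gives $\mathrm{Fluc}\simeq\mathcal F$.

Let $m_1=N^{1-\theta/2}\ge N^{\theta/2}A^{1/a}$. By Lemma G.1, with high probability,
$$
\pm(\widehat\Sigma-\Sigma)\preceq CN^{-\theta/4}(\Sigma+m_1^{-a}I).\tag{14}
$$
Hence $\hat\mu_k\simeq\mu_k$ for $k\le\min\{M,m_1\}$, and $\pm(\widehat\Sigma-\Sigma)\preceq CN^{-c}(\widehat\Sigma+I/A)$.

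*Step 1: Volterra equations.* Define
$$
q_{t,T}(x)=\prod_{s=t+1}^T\big[(1-\gamma_sx)^2+\rho_s\gamma_s^2x^2\big].
$$
On $[0,\max\{\mu_1,\hat\mu_1\}]$ we have $p_{t,T}^2\le q_{t,T}\le e^{-c(A_T-A_t)x}$. Put $\widehat\Lambda_t=\ell_t+\sum_k\hat d_{t,k}$. By (2) and (7), step $t$ multiplies $\hat d_{t-1,k}+\omega_kp_{t-1}(\hat\mu_k)^2$ by $q_{t-1,t}(\hat\mu_k)$ and adds $\rho_t\gamma_t^2\hat\mu_k^2\widehat\Lambda_{t-1}$. Therefore
$$
\widehat\Lambda_T=\widehat F_T+\sum_{t\le T}\widehat K_{t,T}\widehat\Lambda_{t-1},\tag{15}
$$
where
$$
\widehat F_T=\sum_k\omega_kq_{0,T}(\hat\mu_k),\qquad \widehat K_{t,T}=\rho_t\gamma_t^2\sum_k\hat\mu_k^2q_{t,T}(\hat\mu_k).
$$
By (3), $\Lambda_t=\bar R_t+\sum_jd_{t,j}$ solves the same equation, with $F_T=\bar\sigma^2+\sum_j\bar\omega_jq_{0,T}(\mu_j)$ and with the kernel $K_{t,T}$ built from the $\mu_j$.

*Step 2: kernels.* Let $R=A_T-A_t\le M^a$ and $\psi(x)=x^2q_{t,T}(x)$. Then $\psi(x)+|x\psi'(x)|\lesssim\min\{x^2,(1+R)^{-2}\}$. This bound, together with the indices $j\asymp(1+R)^{1/a}$, shows that
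$$
\sum_j\psi(\mu_j)\asymp(1+R)^{1/a-2}.\tag{16}
$$
Replacing $\mu_k$ by $\hat\mu_k$ for $k\le m_1$ changes this sum by a relative $O(N^{-c})$. The indices $k>m_1$ contribute $O(m_1^{1-2a})=O(N^{-c}A^{1/a-2})$ for either spectrum. Thus $\widehat K_{t,T}\simeq K_{t,T}$.

The same argument applies to $\psi=(1-p_L)^2$, for which $\psi+|x\psi'|\lesssim\min\{1,A^2x^2\}$. It gives
$$
\sum_k(1-p_L(\hat\mu_k))^2\simeq\sum_j(1-p_L(\mu_j))^2\asymp A^{1/a}.\tag{17}
$$

*Step 3: source terms.* Introduce the complex stepsizes $\tilde\gamma_s=\gamma_s(1+\mathrm i\sqrt{\rho_s})$, with products $\tilde p_{t,T}$. Then $q_{t,T}=|\tilde p_{t,T}|^2$. Let $e_t=\tilde p_t(\Sigma)u^*$ and $\hat e_t=\tilde p_t(\widehat\Sigma)u^*$, and use Hermitian norms. By (5), $\mathbb E\|e_t\|_\Sigma^2\lesssim(1+A_t)^{-\alpha}$. Also
$$
\hat e_T-e_T=-\sum_{t\le T}\tilde\gamma_t\,\tilde p_{t,T}(\widehat\Sigma)(\widehat\Sigma-\Sigma)e_{t-1}.
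$$
The quantity $\mathbb E\|(\Sigma+I/A)^{-1/2}(\widehat\Sigma-\Sigma)e_t\|^2$ is a nonnegative quartic polynomial in $Z$. By the Gaussian fourth-moment formula, its mean is at most
$$
\tfrac2N\operatorname{tr}\big(\Sigma(\Sigma+I/A)^{-1}\big)\,\mathbb E\|e_t\|_\Sigma^2\lesssim\frac{A^{1/a}}N(1+A_t)^{-\alpha}.
$$
Fix a small $c_2\le\theta/2$. By Lemma G.3, with high probability it is at most $N^{c_2/2}$ times its mean for all $t$, and $\mathbb E\|e_t\|_{\widehat\Sigma}^2\simeq\mathbb E\|e_t\|_\Sigma^2$ for all $t$.

We have $\|(\widehat\Sigma+I/A)\tilde p_{t,T}(\widehat\Sigma)\|\lesssim(1+A_T-A_t)^{-1}$, and
$$
\sum_{t\le T}\frac{\gamma_t(1+A_{t-1})^{-\alpha/2}}{1+A_T-A_t}\lesssim(1+A_T)^{-\alpha/2}\log N .
$$
Minkowski's inequality and (14) now yield
$$
\mathbb E\|\hat e_T-e_T\|^2_{\widehat\Sigma+I/A}\lesssim N^{c_2}\frac{A^{1/a}}N(1+A_T)^{-\alpha}\le N^{-\theta/2}(1+A_T)^{-\alpha}.\tag{18}
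$$
Finally,
$$
\widehat F_T=\frac{\bar\sigma^2}N\sum_{k\le N}q_{0,T}(\hat\mu_k)+\mathbb E\|\hat e_T\|_{\widehat\Sigma}^2,
$$
and the first term is $\bar\sigma^2(1-O(A^{1/a}/N))$. Since $\widehat F_T\ge\ell_T\gtrsim(1+A_T)^{-\alpha}$, we conclude that $\widehat F_T\simeq F_T$. Repeating this step with real stepsizes gives $\ell_T\simeq\bar R_T$.

*Step 4: the fluctuation.* Lemma D.2 gives $\widehat\Lambda_T=(1+O(\eta))\ell_T\lesssim\widehat F_T$. By Steps 2 and 3, equation (15) can therefore be rewritten as
$$
\widehat\Lambda_T=(1+O(N^{-c}))F_T+\sum_{t\le T}K_{t,T}\widehat\Lambda_{t-1}.
$$
Linearity and positivity imply $\widehat\Lambda_T\simeq\Lambda_T$ for all $T$.

Next, $\sum_k\hat d_{L,k}=\sum_t\widehat K_{t,L}\widehat\Lambda_{t-1}+(\widehat F_L-\ell_L)$. Telescoping gives $0\le q_{0,L}(x)-p_L(x)^2\lesssim x^2e^{-cAx}\sum_t\rho_t\gamma_t^2$. By Lemma A.1(2) and (16),
$$
\widehat F_L-\ell_L\lesssim A^{-2}(\bar\sigma^2+A^{-\alpha})\sum_t\rho_t\gamma_t^2\lesssim A^{-1/a}\sum_t\widehat K_{t,L}\widehat\Lambda_{t-1}.
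$$
By (5), $F_L-\bar R_L$ obeys the same bound. Thus $\sum_k\hat d_{L,k}=(1+O(A^{-c}))\mathcal V$. Unrolling (2) also gives
$$
A^{-1}\operatorname{tr}X_L\lesssim A^{-1}\sum_t\rho_t\gamma_t^2\widehat\Lambda_{t-1}(1+R_t)^{1/a-1}\lesssim\sum_k\hat d_{L,k}.
$$
By (14), $\mathcal F\simeq\sum_k\hat d_{L,k}$. This proves the first formula for Fluc.

For the second, unroll (3). The term $\bar R_{t-1}$ produces $\sum_t\rho_t\kappa_t\bar R_{t-1}$. The two terms in $d$ sum to at most $2(\Lambda_{t-1}-\bar R_{t-1})=O(\eta+N^{-c})\bar R_{t-1}$. By (5), the last term contributes $O(A^{-2-\alpha}\sum_t\rho_t\gamma_t^2)$, which is a relative $O(A^{-1/a})$.

*Step 5: the GD reference.* We have the exact identity
$$
\mathbb ER_M(\theta_L)=\bar\sigma^2+\mathbb E\|p_L(\widehat\Sigma)u^*\|_\Sigma^2+\frac{\bar\sigma^2}N\sum_{k\le n}\frac{v_k^\top\Sigma v_k}{\hat\mu_k}\big(1-p_L(\hat\mu_k)\big)^2 .
$$
The last term is $\simeq$ GD Var. This follows from (14), (17) and $\sum_k(1-p_L(\hat\mu_k))^2/(A\hat\mu_k)\lesssim A^{1/a}$.

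For the middle term, use (18) with real stepsizes and $T=L$. By (14) and Cauchy–Schwarz, it suffices that this error be $O(N^{-c})$ times the bracket in the theorem.

- If $b<a+1$, this follows from (6).
- If $b\ge a+1$ and $A\ge N^{4c_2}$, the error is $O(N^{-c_2}A^{1/a}/N)$, and $\bar\sigma^2\asymp1$.
- If $b\ge a+1$ and $A<N^{4c_2}$, it follows from (6) once $c_2$ is small enough. ∎

### E.2 Proof of Corollary 3.4

Apply Lemma G.1 to $\widehat H$ with $k\asymp(MA^{1/a})^{1/2}$. With probability tending to one, $\pm(\widehat H-H)\preceq o(1)(H+I/A)$.

*Approximation and bias.* For each fixed $z>0$, this gives
$$
\operatorname{tr}D(A\widehat H+zI)^{-1}\sim\operatorname{tr}D(AH+zI)^{-1}\asymp A^{-\alpha}.
$$
For any $\delta>0$, some finite linear combination of functions $1/(x+z)$ is within $\delta/(1+x)$ of $e^{-2x}$ on $[0,\infty)$. To see this, apply the Weierstrass theorem in the variable $1/(1+x)$ and replace powers by divided differences in $z$. Also $|p_L(x)^2-e^{-2Ax}|\lesssim A^{-1}(1+Ax)^{-1}$. By (4),
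$$
\bar R_L-\sigma^2\sim\sum_i\beta_ie^{-2A\lambda_i}\sim a^{-1}\Gamma(\alpha)(2A)^{-\alpha}.
$$

*Spectral sums.* We have $\mu_j\sim j^{-a}$ for $1\ll j\lesssim A^{1/a}$. Riemann sums give, as $A\to\infty$ and $R_t\to\infty$,
$$
\sum_j(1-p_L(\mu_j))^2\sim(2-2^{1/a})\Gamma(1-\tfrac1a)A^{1/a},\qquad
\kappa_t\sim\frac{\gamma_t^2}a\Gamma(2-\tfrac1a)(2R_t)^{1/a-2}.
$$

*Fluctuation.* During decay, $R_t=(\gamma_t-\gamma/L)/(e^{1/\tau}-1)$. So $\gamma_t\lesssim\min\{\gamma,(1+R_t)/\tau\}$ for all $t$, and after warmup $\gamma_t\sim\min\{\gamma,R_t/\tau\}$ when $R_t\to\infty$. During warmup, $R_t/(\gamma\tau)\to\infty$. Dominated convergence in the variable $R/(\gamma\tau)$ gives
$$
\sum_t\kappa_t\sim\frac{\Gamma(2-\frac1a)}a\int_0^\infty\min\{\gamma,R/\tau\}(2R)^{1/a-2}\,dR=\Gamma(1-\tfrac1a)\frac{(2\gamma\tau)^{1/a}}{4\tau}.
$$
Finally, by (5), replacing $\bar R_{t-1}$ by $\sigma^2$ in Theorem 3.3 costs at most
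$$
C\eta\sum_t\gamma_t(1+R_t)^{1/a-2}(1+A_t)^{-\alpha}\lesssim\eta A^{-\alpha}=o(A^{-\alpha}).\qquad∎
$$

## F Fluctuation at Late Horizons

### F.1 Proof of Corollary 3.2

Assume $\eta>0$, since otherwise both sides vanish. Then $\chi\asymp\eta$. Let $W_t=\sum_k\hat d_{t,k}$, so that $W_t\lesssim\eta\ell_t^+$ by Lemma D.2. Lemma G.1 with $s=N^{-(a+1)/2}$, and the second bound of Lemma D.2, give
$$
|\mathcal F-W_L|\lesssim N^{-c}(W_L+s\operatorname{tr}X_L)\lesssim N^{-c}\eta\ell_L^+ .
$$
It remains to compute $W_L$. Put $\xi=\min\{A,N\}^{1/8}$, which we may assume is large, and consider any $T$ with $R_T\le\xi^3$. By (11), $\ell_t=(1+O(\xi^{-5}))\ell_L$ whenever $R_t\le2\xi^3$.

By Lemma D.2, the modes with $\hat\mu_k<1/\xi$ contribute $O(\eta\xi^{-c}\ell_L^+)$ to $W_T$. For the other modes,
$$
\hat d_{T,k}=\eta\gamma\hat\mu_k^2\sum_{t\le T}q_{t,T}(\hat\mu_k)\big(\ell_{t-1}+W_{t-1}+\omega_kp_{t-1}(\hat\mu_k)^2\big).
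$$
By (10), the terms with $A_T-A_t>\xi^2$ total $O(\eta\hat\mu_ke^{-c\xi}\ell_L^+)$. In the remaining terms, (11) gives
$$
\omega_kp_{t-1}(\hat\mu_k)^2\le\xi(\ell_{t-1}-\ell_t)/\gamma\lesssim\xi^{-7}\ell_L .
$$
Their weights $\eta\gamma\hat\mu_k^2q_{t,T}(\hat\mu_k)$ are geometric in $t$. By Lemma A.1(1), their sum over $t$ and $k$ is $\chi(1+O(\xi^{-c}))$. Consequently
$$
W_T=\chi(\ell_L+\widetilde W_T)+O(\eta\xi^{-c}\ell_L^+),
$$
where $\widetilde W_T$ is a convex combination of the values $W_{t-1}$ with $A_T-A_t\le\xi^2$. Since $\chi\le c_0$, iterating $\lfloor\xi/2\rfloor$ times gives
$$
W_L=\frac{\chi}{1-\chi}\ell_L+O(\eta\xi^{-c}\ell_L^+).
$$
Theorem 3.1 completes the proof. ∎

### F.2 Proof of Theorem 3.5

By (7), $\widehat\kappa_t\asymp\gamma_t^2\ell_{t-1}Q_t$, where
$$
Q_t=\sum_{k\le n}(v_k^\top\Sigma v_k)\,\hat\mu_k\,p_{t,L}(\hat\mu_k)^2 .
$$

*Eigenvalues.* Lemmas A.1 and G.2 give $\hat\mu_k\asymp k^{-a}$ for $k\le\min\{M,0.9N\}$. In the first and third cases, they give this for all $k\le n$.

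For $M=N$, write $Z=W\Sigma^{1/2}$ in an eigenbasis of $\Sigma$. Then $ZZ^\top\succeq\mu_NWW^\top$. On the orthogonal complement of the first $\lfloor N/2\rfloor$ columns of $W$, we have $ZZ^\top\preceq CN^{-a}W'W'^\top$, with $W'$ a square standard Gaussian matrix of size $\lceil N/2\rceil$. Courant–Fischer and Lemma G.4 give, with high probability,
$$
\hat\mu_{N+1-j}\asymp N^{-a}(j/N)^2\qquad(N^{\theta/4}\le j\le N/5).\tag{19}
$$

*Test weights.* We claim that $v_k^\top\Sigma v_k\asymp k^{-a}$. Lemma A.1(1) gives the upper bound, and also the lower bound for $k\le cn$. For $k>cn$ and $M\le N$, use $\Sigma\succeq\mu_MI$.

For $k>cn$ and $M\ge2N$, write $v_k=Z^\top o/\sqrt{N\hat\mu_k}$ with $\|o\|=1$. Lemma G.2 gives $Z\Sigma Z^\top/N\succeq cN^{-2a}I$. Hence $v_k^\top\Sigma v_k\gtrsim N^{-2a}/\hat\mu_k\gtrsim k^{-a}$.

*The factor $Q_t$.* If $R_t\le n^a$, summing as in (16) gives $Q_t\asymp(1+R_t)^{1/a-2}$. If $R_t>n^a$, the first and third cases give $Q_t\asymp nR_t^{-2}e^{-\Theta(R_t/n^a)}$.

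For $M=N$ and $N^a<R\le A$, put $j_R=N\sqrt{N^a/R}\ge N^{\theta/2}$. By (19), $R\hat\mu_{N+1-j}\asymp(j/j_R)^2$. For each fixed $c'>0$, it follows that
$$
\sum_ke^{-c'R\hat\mu_k}\asymp\sum_kR\hat\mu_ke^{-c'R\hat\mu_k}\asymp j_R .\tag{20}
$$
The modes with $k>0.9N$ therefore contribute order $N^{-a}j_{R_t}/R_t=NR_t^{-2}\sqrt{R_t/N^a}$ to $Q_t$. The others contribute $O(NR_t^{-2})$.

*The factor $\ell_t$.* If $A_t\le N^a$, Lemma A.1(2) and (13) give $\ell_t\asymp\bar\sigma^2+(1+A_t)^{-\alpha}$. Suppose now that $A_t>N^a$.

- If $M\le N/2$, the null modes give $\ell_t\ge\bar\sigma^2/2$, and Lemma A.1(2) gives $\ell_t\lesssim\bar\sigma^2$.
- If $M\ge2N$, combine Lemma A.1(2), (13) and $\hat\mu_N\gtrsim N^{-a}$. This gives $\ell_t\asymp(\bar\sigma^2+N^{-a\alpha})e^{-\Theta(A_t/N^a)}$.
- If $M=N$, the noise part of $\ell_t$ has order $\bar\sigma^2\sqrt{N^a/A_t}$ by (20). By (5), the signal part is at most $\mathbb E\|u^*\|^2/A_t\lesssim N^{a-a\alpha}/A_t$, which is no larger in order.

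Under Assumption 2,
$$
\bar\sigma^2+n^{-a\alpha}+(1+A_t)^{-\alpha}\asymp\sigma^2+n^{1-b}+(1+A_t)^{(1-b)/a}.
$$
Multiplying the two factors, and using $A_t-A_{t-1}\lesssim1$, proves the theorem. ∎

## G Collected Auxiliary Lemmas

**Lemma G.1** (Koltchinskii and Lounici, 2017). Let $\widehat Q$ be the sample covariance of $r$ draws from $\mathcal N(0,Q)$. Let $s>0$ and $\max\{1,\operatorname{tr}Q(Q+sI)^{-1}\}\le k\le r$. With probability at least $1-e^{-k}$,
$$
\pm(\widehat Q-Q)\preceq C\sqrt{k/r}\,(Q+sI).
$$
This is their operator-norm bound, applied after multiplying the samples by $(Q+sI)^{-1/2}$. For eigenvalues $\lesssim j^{-a}$, the trace above is $O(s^{-1/a})$.

**Lemma G.2.** Let $W$ be a standard Gaussian matrix with $r$ rows, and let $Q=\operatorname{diag}(q_j)\succeq0$ have finite trace. With probability at least $1-Ce^{-cr}$:

- the $k$-th eigenvalue of $WQW^\top/r$ is at least $c\min_{j\le k}q_j$, for every $k\le0.9r$ not exceeding the number of columns;
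- if there are at least $2r$ columns, the least eigenvalue is at least $c\min_{j\le2r}q_j$.

To see this, discard the other columns. For a $p\times q$ standard Gaussian matrix with $p\ge q$, we have $\mathbb P(s_{\min}<\sqrt p-\sqrt q-t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Lemma G.3** (Gaussian hypercontractivity; Janson, 1997, Chapters 5–6). A polynomial $P$ of degree at most four in Gaussian variables satisfies
$$
\mathbb P(|P|>t\|P\|_{L^1})\le Ce^{-c\sqrt t}.
$$
In particular, for fixed $Y\succeq0$, we have $|\langle Y,\widehat\Sigma-\Sigma\rangle|\le N^{-1/3}\langle Y,\Sigma\rangle$ with probability at least $1-C\exp(-N^c)$.

**Lemma G.4** (Szarek, 1991). For an $r\times r$ standard Gaussian matrix and $j\le r/2$, the $j$-th smallest singular value lies between $cj/\sqrt r$ and $Cj/\sqrt r$ with probability at least $1-Ce^{-cj^2}$.

## H Limitations

The proofs use Gaussian inputs, and the exponents $c$ are not optimized. We report no experiments.

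Chen et al. average over the inputs under an assumed contraction of $\widehat\Sigma$. Our formulas hold for each input matrix in a high-probability event, and hence for the average over that event. We make no claim about its complement, on which the iteration can diverge.

Outside the range of Theorem 3.3, the exact fluctuation law is expressed through $\widehat\Sigma$, and we do not evaluate the batch-independent GD reference. The combination of vanishing label noise and $b\ge a+1$ is not covered.
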